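\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\cM}{{\mathcal M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Kp}{\mathbf{K}^+}
\newcommand{\tto}{\twoheadrightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\edge}[1]{\xrightarrow{#1}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{On the lengths of proofs in strictly positive logics\\ and their modal companions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a strictly positive logic has a modal companion, adding the Boolean connectives yields no new strictly positive theorems. We ask how much it can shorten their proofs, in calculi with axiom schemata and no substitution rule. We determine when the logic of a finite word rewriting system has a modal companion. If it does, a proof of size $n$ of a strictly positive implication $A\to B$ in the least companion can be turned into a strictly positive proof of size $n^{O(k)}$, where $k$ is the number of leaves of $B$. For words the simulation is therefore polynomial. There is a fixed system for which the exponent is optimal up to a constant factor, and for which the gap is exponential when $k$ is unbounded. In contrast, for every computable function there is a finitely axiomatized strictly positive logic with a modal companion whose speed-up exceeds that function.
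\end{abstract}

A modal formula is \emph{strictly positive}, or just \emph{positive}, if it uses only variables, $\top$, conjunction and diamonds. In \cite{Bek} Beklemishev placed the logics of such formulas between word rewriting and modal logic. A rewriting system $R$ determines a positive logic $L_R$, and a positive logic $P$ determines a normal modal logic $\cM(P)$. He showed that the first passage is conservative by transforming proofs. For the second passage, the conservativity results of Kikot, Kurucz, Tanaka, Wolter and Zakharyaschev \cite{KKTWZ} are Kripke completeness theorems, which by themselves do not bound the lengths of proofs.

This suggests a question. Suppose that $\cM(P)$ is conservative over $P$. How much shorter can a proof of a positive sequent become if negation is allowed in it? For classical logic and its monotone sequent calculus the gain is at most polynomial \cite{AGP,JerSort,BKKK}. The same holds for intuitionistic extended Frege proofs of implicational formulas \cite{JerImp}. We know of no earlier study of the question for strictly positive logics.

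We find the finite systems $R$ for which $\cM(L_R)$ is conservative over $L_R$ (Theorem~\ref{crit}). For all of them, including the undecidable ones, the gain is bounded by a polynomial whose degree is linear in the number of leaves of the conclusion (Theorem~\ref{upper}). The linear growth of the degree cannot be avoided (Theorem~\ref{lower}). On the other hand, no computable function bounds the gain for all finitely axiomatized $P$ with $\cM(P)$ conservative (Theorem~\ref{arb}).

\section{Positive and modal proofs}

All signatures $\Sigma$ and all rewriting systems in this paper are finite. Letters $a\in\Sigma$ are read as diamonds, and words as strings of diamonds. A \emph{sequent} has the form $A\vdash B$ with $A,B$ positive. The calculus $\Kp$ has the axioms $A\vdash A$, $A\vdash\top$, $A\land B\vdash A$, $A\land B\vdash B$ and the rules
$$\frac{A\vdash B\quad B\vdash C}{A\vdash C}\qquad
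\frac{A\vdash B\quad A\vdash C}{A\vdash B\land C}\qquad
\frac{A\vdash B}{aA\vdash aB}\,,$$
called syllogism, conjunction introduction and the modal rule.

Let a normal positive logic $P$ be given by finitely many further axioms. A \emph{positive proof} is a sequence of sequents, its \emph{lines}. Each line is an axiom of $\Kp$, or a substitution instance of an axiom of $P$, or follows from earlier lines by a rule.

Modal formulas may also contain $\neg$; the connectives $\lor$, $\to$ and the boxes $[a]$ are abbreviations. Fix a usual Hilbert calculus for $\bK$, with finitely many axiom schemata, modus ponens and necessitation. We obtain $\cM(P)$ by adding all modal substitution instances of $A\to B$, for the axioms $A\vdash B$ of $P$. Proofs in this calculus are called \emph{modal proofs}. In both calculi a line may be used many times, and substitution is not a rule of inference. The \emph{size} of a proof is its number of symbols.

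A \emph{modal companion} of $P$ is a normal modal logic whose positive implications are exactly the sequents provable in $P$. It exists iff $\cM(P)$ is conservative over $P$, and $\cM(P)$ is then the least one \cite{Bek}.

A \emph{word rewriting system} $R$ consists of rules $U\mapsto V$ with $U,V\in\Sigma^*$; the empty word $\eps$ is allowed on either side. We write $X\tto Y$ if $Y$ results from $X$ by a sequence of replacements of factors according to the rules, and $X\approx Y$ if $X\tto Y$ and $Y\tto X$. The logic $L_R$ has an axiom $Up\vdash Vp$ for each rule. By \cite{Bek}, $L_R$ proves $Xp\vdash Yp$ iff $X\tto Y$. We need a quantitative form of one direction. A \emph{$p$-branch} of a formula is the word of modalities on the path from its root to an occurrence of $p$.

\begin{lemma}\label{branch}
If $C\vdash D$ has a proof in $L_R$ with $N$ lines, then each $p$-branch of $D$ is obtained from some $p$-branch of $C$ in at most $2^N$ steps of $R$.
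\end{lemma}

\begin{proof}
Induction on $N$. An axiom needs at most one step, syllogism adds the numbers of steps for its premisses, and the other rules do not increase them.
\end{proof}

For a set $T$ of sequents, $C\vdash_T D$ means that $C\vdash D$ is derivable in $\Kp$ from the members of $T$ as they stand, without substitution. The following locality property is well known in description logic \cite{BBL,Sof}.

\begin{lemma}\label{local}
If $C\vdash_T D$, then there is a derivation containing only subformulas of $C$, $D$ and of the members of $T$.
\end{lemma}

\begin{proof}
Let $X$ be the set of these subformulas, and write $x\le y$ if $x\vdash y$ has a derivation within $X$. Make $X$ a Kripke model: $p$ is true at $x$ iff $p\in X$ and $x\le p$, and $x\edge{a}y$ iff $ay\in X$ and $x\le ay$. Induction on $E\in X$ shows that $x\models E$ iff $x\le E$. So the sequents of $T$, and hence $C\vdash D$, hold at every world. Since $C\models C$, we get $C\le D$.
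\end{proof}

\section{Modal companions of word rewriting systems}

The logic of the rule $a\mapsto\eps$ has no modal companion \cite{Bek}, so erasing must be restricted. Call $R$ \emph{balanced} if, for all words $X$ and $Y$,
$$XY\tto\eps\quad\text{implies}\quad YX\approx\eps.$$
Every system without empty right-hand sides is balanced. So is every monoid presentation of a group, with the relations used in both directions.

\begin{theorem}\label{crit}
$L_R$ has a modal companion iff $R$ is balanced.
\end{theorem}

\begin{proof}
The (if) part is contained in Theorem~\ref{upper} below. For the (only if) part, let $XY\tto\eps$. Then $\cM(L_R)$ proves $XY\neg p\to\neg p$, that is, $p\to[X][Y]p$. Reasoning in $\bK$ and using conservativity, we see that $L_R$ proves
\begin{equation}\label{loop}
p\land X(q\land Y\top)\vdash X(q\land Yp).
\end{equation}

Preorder the set $\Omega=(\Sigma^*\times\{0,1\})\cup\{\infty\}$ as follows. The element $\infty$ is the greatest one, $(U,i)\le(V,i)$ iff $U\tto V$, and $(U,0)\le(V,1)$ iff $UX\tto V$. No other pairs are related. Words act monotonically on $\Omega$ by $W(U,i)=(WU,i)$ and $W\infty=\infty$.

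Interpret formulas by downward closed subsets: $\top$ is $\Omega$, conjunction is intersection, and a letter $a$ sends $S$ to the downward closure of $\{aw:w\in S\}$. This is sound for $L_R$. Let $p$ and $q$ be the downward closures of $(\eps,0)$ and $(\eps,1)$. The value of $Y\top$ contains $\infty$ and so equals $\Omega$. Hence $(\eps,0)$ lies in the value of the left-hand side of (\ref{loop}), and there is a $w$ with
$$(\eps,0)\le Xw,\qquad w\le(\eps,1),\qquad w\le(Y,0).$$
By the last inequality $w=(Z,0)$ for some word $Z$. Thus
$$\eps\tto XZ,\qquad ZX\tto\eps,\qquad Z\tto Y.$$
In particular $\eps\tto XY$. As $X$ and $Y$ were arbitrary, $W\tto\eps$ always implies $W\approx\eps$. This applies to $ZX$ as well. Therefore $Y\approx ZXY\approx Z$ and $YX\approx ZX\approx\eps$.
\end{proof}

Let $G$ be the set of \emph{invertible} letters, that is, those $g$ for which there is a word $\bar g$ with $g\bar g\approx\eps\approx\bar gg$.

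\begin{lemma}\label{units}
If $R$ is balanced, $U\tto V$ and $V\in G^*$, then $U\in G^*$ and $U\approx V$.
\end{lemma}

\begin{proof}
The word $V$ has a two-sided inverse $\bar V$ modulo $\approx$. Since $U\bar V\tto\eps$, all cyclic shifts of $U\bar V$ are equivalent to $\eps$. Hence each letter of $U$ is invertible, and $U\approx U\bar VV\approx V$.
\end{proof}

\section{Elimination of negation}

The \emph{leaves} of a positive formula are its occurrences of variables and of $\top$.

\begin{theorem}\label{upper}
Let $R$ be balanced, and let $A,B$ be positive formulas such that $B$ has $k$ leaves. If $A\to B$ has a proof of size $n$ in $\cM(L_R)$, then $A\vdash B$ has a proof of size $n^{O(k)}$ in $L_R$. It can be computed from the modal proof in time $n^{O(k)}$. The implied constants depend only on $R$ and $\Sigma$.
\end{theorem}

The proof has two steps. We first replace the formulas substituted in the axioms by exponentially many positive formulas. We then show that only those with at most $k$ branches are needed.

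A \emph{position} in a modal formula $\phi$ is an occurrence of a variable or of a diamond. For a set $S$ of positions we define a positive formula $\phi|S$, called a \emph{pruning} of $\phi$. Put $\phi|\emptyset=\top$ and, for nonempty $S$,
$$p|S=p,\quad(\neg\psi)|S=\psi|S,\quad(\psi\land\chi)|S=\psi|S\land\chi|S,\quad(a\psi)|S=a(\psi|S).$$
On the right $S$ is restricted to the subformula in question. Note that negations are simply deleted. We use the following properties.
\begin{enumerate}
\item[(a)] If $S\subseteq S'$, then $\Kp$ proves $\phi|S'\vdash\phi|S$.
\item[(b)] The positions of $\phi|S$ can be regarded as positions of $\phi$, and $(\phi|S)|S'=\phi|S'$ for any set $S'$ of them.
\item[(c)] For each word $W$ we have $W(\phi|S)=(W\phi)|S'$ for some $S'$ with $|S'|\le\max(1,|S|)$.
\item[(d)] A positive formula $D$ with $k$ leaves is $\Kp$-equivalent to some $D|S$ with $|S|\le k$.
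\end{enumerate}
For (d), take the innermost position, if there is one, on the path to each leaf.

Let $R'$ extend $R$ by the rules $g\bar g\mapsto\eps$, $\bar gg\mapsto\eps$ and their converses, for $g\in G$, and by the converses of all rules $U\mapsto V$ of $R$ with $V\in G^*$. By Lemma~\ref{units} these finitely many rules are derivable in $R$. So their instances have $L_R$-proofs of linear size.

Fix a modal proof of $A\to B$ of size $n$. Let $\Phi$ be the set of subformulas of its lines, and let $F$ be the finite set of prunings of members of $\Phi$. Put $\Phi'=\Phi\cup\{g\phi:g\in G,\ \phi\in\Phi\}$. Let $T$ consist of all sequents $UE\vdash VE$, where $U\mapsto V$ is a rule of $R'$ and $E$ is a finite conjunction of prunings of members of $\Phi'$. Until the end of the proof of Lemma~\ref{herbrand}, $\vdash$ stands for $\vdash_T$.

For $g\in G$ and $C_i,C,D\in F$ we have
\begin{equation}\label{auto}
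\textstyle\bigwedge_i gC_i\vdash g\bigwedge_i C_i,\qquad\qquad gC\vdash gD\ \text{ implies }\ C\vdash D.
\end{equation}
Indeed, if $E=\bigwedge_i gC_i$, then $E\vdash g\bar gE$ and $\bar gE\vdash\bar ggC_i\vdash C_i$. For the second claim use $C\vdash\bar ggC\vdash\bar ggD\vdash D$.

Define a Kripke model whose worlds are all the positive formulas. Let $x\models p$ iff $x\vdash p$. For $a\notin G$ let $x\edge{a}y$ iff $x\vdash ay$. For $g\in G$ let $x$ have the single $g$-successor
$$x^g=\bigwedge\{C\in F:x\vdash gC\}.$$
By (\ref{auto}), $x\vdash g\,x^g$. Thus $x\edge{a}y$ implies $x\vdash ay$ for every letter $a$. For $W\in G^*$ let $x^W$ be the end of the unique $W$-path from $x$. If $W\phi\in\Phi$ and $C,D$ are prunings of $\phi$, induction on $W\in G^*$ using (c) gives
\begin{equation}\label{shift}
x^W\vdash C\iff x\vdash WC,\qquad\qquad WC\vdash WD\iff C\vdash D.
\end{equation}

Put $\tau_\phi(x)=\{S:x\vdash\phi|S\}$. The next lemma says that weakening a world does not affect the truth value of $\phi$, provided one suitable pruning is retained.

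\begin{lemma}\label{key}
For each $\phi\in\Phi$ and each world $x$ there is an $S\in\tau_\phi(x)$ such that $\phi$ has the same truth value at $x$ and at every $y$ with $S\in\tau_\phi(y)\subseteq\tau_\phi(x)$. Consequently:
\begin{enumerate}
\item[(i)] the truth value of $\phi$ at $x$ depends only on $\tau_\phi(x)$;
\item[(ii)] if $x\models\phi$, then $x\vdash C$ and $C\models\phi$ for some pruning $C$ of $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a given $\phi$, item (i) is immediate from the first claim, and (ii) follows by taking $y=C=\phi|S$. We prove the first claim by induction on $\phi$.

For $\top$ take $S=\emptyset$. For a variable $p$ take its position if $x\vdash p$, and $\emptyset$ otherwise. For $\neg\psi$ take the set chosen for $\psi$. For $\psi\land\chi$ take the union of the sets chosen for $\psi$ and $\chi$. This works because $\tau_{\psi\land\chi}(y)$ is the product of the nonempty sets $\tau_\psi(y)$ and $\tau_\chi(y)$.

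Let $\phi=g\psi$ with $g\in G$, and let $o$ be the outermost position. By (\ref{shift}), $S'\in\tau_\psi(y^g)$ iff $S'\cup\{o\}\in\tau_\phi(y)$. So it suffices to add $o$ to the set chosen for $\psi$ and $x^g$.

Let $\phi=a\psi$ with $a\notin G$. By (ii) for $\psi$, we have $y\models\phi$ iff $y\vdash aC$ for some pruning $C$ of $\psi$ with $C\models\psi$. Each such $aC$ is a pruning of $\phi$. If $x\models\phi$, choose $S$ so that $\phi|S$ is such a formula $aC$ for $x$. If $x\not\models\phi$, then $\phi$ fails at all $y$ with $\tau_\phi(y)\subseteq\tau_\phi(x)$, and we take $S=\emptyset$.
\end{proof}

\begin{lemma}\label{herbrand}
$A\vdash_T B$.
\end{lemma}

\begin{proof}
We show that each axiom $U\phi\to V\phi$ of the modal proof, where $U\mapsto V$ is a rule of $R$, is true at every world $x$. Note that $U\phi,V\phi\in\Phi$.

Suppose $V\in G^*$. Then $U\in G^*$, and $UC$, $VC$ are $T$-equivalent for all prunings $C$ of $\phi$. By (\ref{shift}), $\tau_\phi(x^U)=\tau_\phi(x^V)$, and Lemma~\ref{key}(i) applies.

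Suppose $V\notin G^*$ and $x\models U\phi$. Then $x\vdash Uy$ for some $y\models\phi$. Lemma~\ref{key}(ii) gives a pruning $C$ of $\phi$ with $C\models\phi$ and $x\vdash UC\vdash VC$. We claim that, for every suffix $W$ of $V$,
\begin{itemize}
\item if $W\in G^*$, then the world $WC$ satisfies $W\phi$;
\item if $W\notin G^*$, then every world $z$ with $z\vdash WC$ satisfies $W\phi$.
\end{itemize}
The first claim holds since $\tau_\phi((WC)^W)=\tau_\phi(C)$ by (\ref{shift}). We prove the second by induction on the length of $W=aW'$. If $a\notin G$, then $z\edge{a}W'C$, and $W'C\models W'\phi$ by the first claim or the induction hypothesis. If $a\in G$, then $W'\notin G^*$ and $z^a\vdash W'C$, so the induction hypothesis applies to $z^a$. Taking $W=V$ we obtain $x\models V\phi$.

It follows that $A\to B$ is true everywhere. For positive $D\in\Phi$, induction on $D$ shows that $x\models D$ iff $x\vdash D$. Here, if $x\vdash aD'$, the required successor is $D'$ when $a\notin G$. When $a\in G$ it is $x^a$, since $D'$ is equivalent to a member of $F$ by (d). Hence $A\models A$, so $A\models B$ and $A\vdash B$.
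\end{proof}

The second step extends the elimination of conjunctions in \cite{Bek} from words to trees. Let $T_k$ consist of the sequents $U(E|S)\vdash V(E|S)$, where $U,V,E$ are as in the definition of $T$ and $|S|\le k$.

\begin{lemma}\label{leaves}
Let $C\vdash_T D$, and let $S$ be a set of at most $k$ positions in $D$. Then $C|S'\vdash_{T_k}D|S$ for some set $S'$ of positions in $C$ with $|S'|\le|S|$.
\end{lemma}

\begin{proof}
Induction on the derivation; we may assume $S\ne\emptyset$. For an axiom of $\Kp$ take the copy of $S$ in $C$. For syllogism apply the induction hypothesis twice. For conjunction introduction split $S$ between the two conjuncts, take the union of the two resulting sets, and use (a).

Consider an axiom $UE\vdash VE$, and let $S_0$ be the part of $S$ inside $E$. Then
$$U(E|S_0)\vdash_{T_k}V(E|S_0)\vdash_{T_k}(VE)|S,$$
and the first formula has the required form by (c). Finally, let $aC_0\vdash aD_0$ be obtained by the modal rule, and let $S_0$ be the part of $S$ inside $D_0$. The induction hypothesis gives $S_0'$ with $|S_0'|\le|S_0|$ and
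$$a(C_0|S_0')\vdash_{T_k}a(D_0|S_0)\vdash_{T_k}(aD_0)|S.$$
Again (c) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemmas~\ref{herbrand} and~\ref{leaves}, together with (a) and (d), $A\vdash_{T_k}B$. By (b), each formula $E|S$ in the definition of $T_k$ is $\Kp$-equivalent to a conjunction $\bigwedge_i\phi_i|S_i$ with $\phi_i\in\Phi'$, all $S_i$ nonempty and $\sum_i|S_i|\le k$. So we may use these conjunctions instead.

The set $\Phi'$ has $O(n)$ members, each of size at most $n+1$. Hence there are $n^{O(k)}$ such conjunctions, each of size $O(kn)$. By Lemma~\ref{local}, there is a derivation of $A\vdash B$ within an explicit set of $n^{O(k)}$ formulas of size $O(kn)$. Closing under the rules within this set finds a derivation of size $n^{O(k)}$ in time $n^{O(k)}$. It remains to insert the proofs of the instances of the rules in $R'\setminus R$.
\end{proof}

Together with Lemma~\ref{branch}, this carries the correspondence between proofs and rewriting derivations over to the modal logic.

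\begin{corollary}\label{words}
Let $R$ be balanced and let $X,Y$ be words. If $Xp\to Yp$ has a proof of size $n$ in $\cM(L_R)$, then $Xp\vdash Yp$ has a proof of size $n^{O(1)}$ in $L_R$, and $X$ rewrites to $Y$ in at most $2^{n^{O(1)}}$ steps.
\end{corollary}

\section{A lower bound}

A conjunction of disjunctions can describe the states of several independent counters at once. In the next example a positive proof has to list the combinations of states one by one.

\begin{theorem}\label{lower}
There are a system $R$, all of whose rules have nonempty sides, and a number $\delta>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $k\ge1$ and infinitely many $n$, some sequent $A\vdash B$, where $B$ has $k$ leaves, has a proof of size at most $n$ in $\cM(L_R)$ but needs at least $n^{\delta k}$ lines in $L_R$.
\item[(ii)] For infinitely many $n$, some sequent has a proof of size at most $n$ in $\cM(L_R)$ but needs at least $2^{n^\delta}$ lines in $L_R$.
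\end{enumerate}
\end{theorem}

The alphabet is $\{t,h,0,1,0',1',\#,e\}$. With $\alpha,\beta\in\{0,1\}$, the rules are
\begin{gather*}
ht\mapsto thh,\qquad \#\mapsto e,\qquad \alpha e\mapsto e,\\
h\alpha\mapsto\alpha',\qquad \alpha'\beta\mapsto\beta\alpha',\qquad \alpha'\#\mapsto\alpha\#.
\end{gather*}
The rules of the second line are the \emph{rotation rules}. For a binary word $w$ they rewrite $h\alpha w\#$ to $w\alpha\#$. Their left-hand sides are distinct and do not overlap, so they form a confluent system.

Fix positive integers $j,m_1,\dots,m_k$. Let $w_{i,r}$ be the $r$-fold left rotation of $10^{m_i-1}$; it determines $r$ modulo $m_i$. Put
$$E=\bigwedge_{i=1}^k w_{i,0}\#\,p_i,\qquad E'=\bigwedge_{i=1}^k e\,p_i,\qquad A=ht^jE,\qquad B=t^jE'.$$

\begin{lemma}\label{short}
$A\to B$ has a modal proof of size polynomial in $j+\sum_i m_i$.
\end{lemma}

\begin{proof}
Let $\phi=\bigwedge_i\bigvee_{r<m_i}w_{i,r}\#\,p_i$. Diamonds distribute over disjunction, and $hw_{i,r}\#$ rewrites to $w_{i,r+1}\#$ in $m_i+1$ steps. So $h\phi\to\phi$ has a proof of polynomial size. The same holds for $E\to\phi$ and $\phi\to E'$. From $ht^l\phi\to t^l\phi$ we obtain, in a constant number of lines,
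$$ht\,t^l\phi\to thh\,t^l\phi\to th\,t^l\phi\to t\,t^l\phi.$$
After $j$ such steps we have $A\to ht^j\phi\to t^j\phi\to B$.
\end{proof}

\begin{lemma}\label{long}
If $2^j\le\operatorname{lcm}(m_1,\dots,m_k)$, then every positive proof of $A\vdash B$ contains at least $2^{j-1}$ different instances of the axiom $ht\,p\vdash thh\,p$.
\end{lemma}

\begin{proof}
Translate the proof into the deep inference calculus of \cite[Section~3]{Bek}. This gives a sequence of formulas leading from $A$ to $B$. Each step replaces one subformula: $C$ by $C\land C$, or $C\land D$ by one of its conjuncts, or $C$ by $\top$, or $UC$ by $VC$. The translation only concatenates derivations and places them in contexts. So in the last case $UC\vdash VC$ is an axiom instance occurring in the given proof.

No step creates a letter $t$ except by copying one. We can therefore trace the innermost $t$ of $B$ back through the sequence; call these occurrences \emph{marked}. The number of letters $t$ above the marked one never changes, so in $A$ the innermost $t$ is marked. A \emph{crossing} is a step from $htD$ to $thhD$ in which the displayed $t$ is marked. Any other step leaves the scope of the marked $t$ unchanged or takes place inside that scope.

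Consider the word of modalities from the root down to the marked $t$, inclusive. It always consists of $h$ and $t$. Give each $h$ in it the weight $2^l$, where $l$ is the number of letters $t$ following it in this word. The total weight is $2^j$ in $A$ and $0$ in $B$. A crossing lowers it by $2$, and the other steps preserve it. Hence there are exactly $2^{j-1}$ crossings. Let their instances be $htD_s\vdash thhD_s$, for $0\le s<2^{j-1}$, in chronological order. Following the scope of the marked $t$, we see that $L_R$ proves
$$h^{2s}E\vdash D_s\qquad\text{and}\qquad h^{2^j-2s}D_s\vdash E'.$$

Suppose $D_s=D_{s'}$, and fix $i$. By Lemma~\ref{branch}, this formula has a $p_i$-branch $W$ such that
$$h^{2^j-2s}W\tto e,\qquad h^{2s}w_{i,0}\#\tto W,\qquad h^{2s'}w_{i,0}\#\tto W.$$
Only the rules $\alpha'\#\mapsto\alpha\#$ lower the total number of letters $h,0',1'$, and no rule increases the number of letters $\#$. The first derivation thus shows that $W$ contains $\#$. So the other two never use $\#\mapsto e$, and hence use only rotation rules. By confluence, the normal forms $w_{i,2s}\#$ and $w_{i,2s'}\#$ coincide. Thus every $m_i$ divides $2(s-s')$. Since $|2(s-s')|<2^j$, we get $s=s'$.
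\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
For (i), let $m$ be large compared with $k$, and take distinct primes $m_1,\dots,m_k$ between $m$ and $2m$. Let $j=\lfloor\log_2(m_1\cdots m_k)\rfloor$. Lemma~\ref{short} gives a modal proof of size at most $n=m^c$, with $c$ independent of $k$. By Lemma~\ref{long}, positive proofs have at least $m^k/4\ge n^{k/(2c)}$ lines. For (ii), take the first $k$ primes and $j=k$. The modal proof has size $k^{O(1)}$, and positive proofs have at least $2^{k-1}$ lines.
\end{proof}

Take $k=m_1=1$ and any $j$. The count of crossings shows that rewriting $ht^j1\#$ to $t^je$ takes at least $2^{j-1}$ steps. By Lemma~\ref{short}, an exponential is therefore also necessary in Corollary~\ref{words}.

\section{Arbitrary strictly positive logics}

For any single finitely axiomatized logic with a modal companion, the speed-up is bounded by a computable function. Indeed, one can list the modal proofs of size $n$ up to renaming of variables, and search for the corresponding positive proofs. No better general bound exists.

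\begin{theorem}\label{arb}
For every total computable function $f$ there is a finitely axiomatized normal positive logic $P$ with a modal companion, and with letters $c,s,e$ in its signature, such that for all $n\ge1$ the sequent
$$c\top\vdash cs^ne\top$$
has a modal proof of size $O(n^2)$ but no positive proof with at most $f(n)$ lines. The lower bound persists if positive proofs may use the substitution rule.
\end{theorem}

We start with a rewriting system $R_f$ over an alphabet $\Delta\cup\{s\}$, where $s\notin\Delta$ and $\sigma,e\in\Delta$, such that:
\begin{enumerate}
\item[(R1)] all left-hand sides are in $\Delta^+$, and all right-hand sides are in $s^*\Delta^+$;
\item[(R2)] for every $n\ge0$, the letter $\sigma$ rewrites to a word beginning with $s^ne$, and every such derivation has more than $2^{f(n)}$ steps.
\end{enumerate}
To obtain it, take a deterministic Turing machine with a one-way infinite tape that does the following for $n=0,1,2,\dots$ in turn. It computes $f(n)$, runs for more than $2^{f(n)}$ steps, and enters the state $e$ at the leftmost cell. Then it passes to a state $e'$ without moving. It enters $e$ at no other time. Use the usual rewriting rules on configuration words, with the state written before the scanned symbol. Let $\sigma$ rewrite to the initial configuration, and replace the rule $e\mapsto e'$ by $e\mapsto se'$.

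Let $\Sigma_0=\Delta\cup\{s,z_0,z_1,z_2\}$ and write $Z_i$ for $z_i\top$. The logic $Q$ in the signature $\Sigma_0$ has the axioms of $L_{R_f}$ together with
\begin{gather*}
\top\vdash s\top,\qquad sp\land sq\vdash s(p\land q),\\
Z_i\vdash sZ_i\quad(i=0,1,2),\qquad Z_0\land Z_i\vdash e\top\quad(i=1,2).
\end{gather*}
The logic $P$ has the signature $\Sigma=\Sigma_0\cup\{a,b,c\}$. Its axioms are those of $Q$ and the following ones, for $d\in\{a,b,c\}$ and $d'\in\Sigma$:
\begin{enumerate}
\item[(P1)] $dp\land dq\vdash d(p\land q)$;
\item[(P2)] $d\top\vdash aZ_1\land bZ_2\land c(Z_0\land\sigma\top)$;
\item[(P3)] $ap\land bp\vdash cp$;
\item[(P4)] $d'c\top\vdash p$.
\end{enumerate}
A modal proof can substitute $Z_1\lor Z_2$ in (P3). The role of the machine is to supply, slowly, the positive consequences of this step.

\begin{lemma}\label{fast}
$c\top\to cs^ne\top$ has a proof of size $O(n^2)$ in $\cM(P)$.
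\end{lemma}

\begin{proof}
Let $\chi=Z_0\land(Z_1\lor Z_2)$. From (P2), (P3) and (P1) we get $c\top\to c\chi$. The axioms of $Q$ give $\chi\to s\chi$ and $\chi\to e\top$. From $\chi\to s^me\top$ we now obtain $\chi\to s^{m+1}e\top$ in a constant number of lines of size $O(m+1)$.
\end{proof}

\begin{lemma}\label{complete}
$P$ has a modal companion.
\end{lemma}

\begin{proof}
We first take the canonical model of $Q$. Its worlds are the sets of $\Sigma_0$-formulas that contain $\top$ and are closed under conjunction and $Q$-consequence. Let $\langle C\rangle$ be the world generated by $C$. A variable is true at $x$ iff it belongs to $x$. The only $s$-successor of $x$ is $x^s=\{C:sC\in x\}$, which is a world by the two axioms for $s$. For $d\ne s$ let $x\edge{d}y$ iff $dC\in x$ for all $C\in y$. Induction on $C$ shows that $x\models C$ iff $C\in x$.

The frame validates $Q$. This is clear for the axioms for $s$ and the variable-free axioms. Let $U\mapsto s^mW$ be a rule with $W\in\Delta^+$, and let a $U$-path lead from $x$ to $y$. Then $WC\in x^{s^m}$ for all $C\in y$. The worlds generated by the sets $\{W'C:C\in y\}$, for the proper suffixes $W'$ of $W$, form a $W$-path from $x^{s^m}$ to $y$.

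Next we define the \emph{gluing} of two worlds $x,y$. Add new worlds
$$v_0\edge{s}v_1\edge{s}v_2\edge{s}\cdots$$
Make a variable true at $v_n$ iff it is true at $x^{s^n}$ or at $y^{s^n}$. For $d\ne s$, the $d$-successors of $v_n$ are those of $x^{s^n}$ together with those of $y^{s^n}$. Write $x*y$ for $v_0$.

Call a $\Sigma_0$-formula \emph{simple} if it has the form $s^np$ or $s^ndC$ with $d\ne s$. Every $\Sigma_0$-formula is $Q$-equivalent to a possibly empty conjunction of simple ones. By construction,
\begin{equation}\label{prime}
x*y\models D\iff D\in x\cup y,\qquad\text{for simple }D.
\end{equation}
The rewriting axioms remain valid at $v_n$. Indeed, by (R1), for either side $W$ of a rule the ends of the $W$-paths from $v_n$ are exactly the ends of the $W$-paths from $x^{s^n}$ and from $y^{s^n}$. The axioms for $s$ and the axioms $Z_i\vdash sZ_i$ remain valid too. The axioms $Z_0\land Z_i\vdash e\top$ remain valid if $x=y$, or if $y$ contains $s^ne\top$ for all $n$. We glue only in these two cases.

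Now let $\cM(P)$ prove $A\to B$, with $A,B$ positive. We show that $P$ proves $A\vdash B$; we may assume that $B$ is not a conjunction. Suppose one of $a,b,c$ occurs in $A$ within the scope of a modality. Then by (P2) $A$ implies $Wc\top$ for a nonempty word $W$, and repeated use of (P4) gives $A\vdash B$. Otherwise, by (P1) and (P2), $A$ is $P$-equivalent to
$$A_0\qquad\text{or}\qquad A_0\land aA_1\land bA_2\land cA_3.$$
Here the $A_i$ are $\Sigma_0$-formulas, and $A_1$, $A_2$, $A_3$ have the conjuncts $Z_1$, $Z_2$, $Z_0\land\sigma\top$, respectively.

Let $\rho=\langle A_0\rangle*\langle A_0\rangle$. This world has no predecessors, and the $\Sigma_0$-formulas true at it are exactly the $Q$-consequences of $A_0$. In the first case leave the relations for $a,b,c$ empty. The frame then validates $P$, so $\rho\models B$. Hence $B$ is a $\Sigma_0$-formula and follows from $A_0$.

In the second case, $\langle A_3\rangle$ contains all $s^ne\top$ by (R2). So we may also add the worlds $u_i=\langle A_i\rangle*\langle A_3\rangle$ for $i=1,2$. Define two models in which only $\rho$ has successors for $a,b,c$, one for each letter:
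$$\begin{array}{c|ccc}
 & a & b & c\\ \hline
M_1 & u_1 & \langle A_2\rangle & u_1\\
M_2 & \langle A_1\rangle & u_2 & u_2
\end{array}$$
Both frames validate $P$, and $A$ is true at $\rho$ in both models. So $B$ is true at $\rho$ in both.

If $B$ is a $\Sigma_0$-formula, it follows from $A_0$. Otherwise, since $\rho$ has no predecessors, $B=dB'$ with $d\in\{a,b,c\}$ and $B'$ a $\Sigma_0$-formula. If $d=a$, then $M_2$ shows that $B'$ follows from $A_1$. If $d=b$, then $M_1$ shows that it follows from $A_2$. If $d=c$, write $B'$ as a conjunction of simple formulas $D$. Each $D$ is true at $u_1$ and $u_2$. By (\ref{prime}) it follows either from $A_3$, or from both $A_1$ and $A_2$. In either case $P$ proves $A\vdash cD$, using (P3) in the latter. Now (P1) gives $A\vdash cB'$.
\end{proof}

\begin{lemma}\label{slow}
Every positive proof of $c\top\vdash cs^ne\top$, possibly using the substitution rule, has more than $f(n)$ lines.
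\end{lemma}

\begin{proof}
For $t\ge0$ let $\Pi_t$ be the set of all prefixes of the words
$$s^j,\qquad as^iz_1s^j,\qquad bs^iz_2s^j,\qquad cs^iz_0s^j,\qquad cXs^j,$$
where $i,j\ge0$ and $X$ is a prefix of a word obtained from $\sigma$ in at most $t$ steps of $R_f$. View $\Pi_t$ as a Kripke model with edges $w\edge{d}wd$ and with all variables false. Let $\|C\|_t$ be the set of its worlds satisfying $C$. Thus $w\in\|C\|_t$ iff $C$ has no variables and $wW\in\Pi_t$ for every word $W$ of modalities leading from the root of $C$ to a leaf. In particular $\|C\|_t\subseteq\|C\|_{t+1}$.

All positive instances of the axioms of $P$, other than the rewriting axioms, hold throughout $\Pi_t$. Indeed, all relations are partial functions and that of $s$ is total. The formulas $Z_0,Z_1,Z_2$ hold exactly on the disjoint sets $cs^*,as^*,bs^*$. Only the root $\eps$ has successors for $a,b,c$, and it satisfies the conclusion of (P2). For (P3), a positive formula true at both worlds $a$ and $b$ is built from $\top$, $\land$ and $s$ alone, so it is true everywhere.

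For a rule $U\mapsto V$ of $R_f$ we have $\|UC\|_t\subseteq\|VC\|_{t+1}$. To see this, let $wUW\in\Pi_t$. Since $U\in\Delta^+$, this word has the form $cXs^j$ with the displayed $U$ inside $X$. Hence $wVW\in\Pi_{t+1}$.

Induction on $N$ now shows that, for every substitution instance $C\vdash D$ of the $N$-th line of a proof,
$$\|C\|_t\subseteq\|D\|_{t+2^N}\qquad\text{for all }t.$$
Here syllogism adds the increments for its premisses, and the other rules do not increase them. Since $\eps\in\|c\top\|_0$, a proof of our sequent with $N$ lines gives $cs^ne\in\Pi_{2^N}$. By (R2), $N>f(n)$.
\end{proof}

Lemmas~\ref{fast}--\ref{slow} prove Theorem~\ref{arb}. We leave two questions open.

\begin{description}
\item[Problem 1.] Does the polynomial simulation in Corollary~\ref{words} survive if the substitution rule is added to both calculi? In modal logic this rule can shorten proofs exponentially \cite{JerSF}.
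\item[Problem 2.] Does an analogue of Theorem~\ref{arb} hold for logics with a single modality?
\end{description}

The closest earlier work is \cite{KKTWZ}. Theorem~35 there gives completeness for the positive versions of grammar logics, so the existence of a companion for rules with nonempty sides is known. Theorem~\ref{crit} adds the exact condition on erasing. The same paper proves, by a Turing machine construction, that the existence of a companion is undecidable for finitely axiomatized positive logics. Frames made of elements or of filters of a semilattice, which we adapted in Sections~3 and~5, are treated in \cite[Section~4.1]{KKTWZ} and go back to Jackson \cite{Jac} and Sofronie-Stokkermans \cite{Sof}. The new ingredient behind the upper bound is Lemma~\ref{key}, which controls arbitrary modal formulas in such a frame.

The connection between modal logics and rewriting systems was studied semantically by Chagrov and Shehtman \cite{CS}. The structure of positive proofs for reflection calculi is analysed in \cite{SJF,JP}. Cycles of coprime lengths are a standard device in lower bounds for unary automata. The growing models of Lemma~\ref{slow} follow the idea of Parikh's treatment of feasible numbers \cite{Par}.

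\end{document}
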